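# How wrong can the prior be? Sharp thresholds for Bayesian recovery from subsampled orthogonal transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much error in the prior posterior sampling can tolerate when the measurements are random rows of an orthogonal matrix. Existing guarantees need a Wasserstein error that vanishes as the number of measurements grows. We show that the true tolerance is dimension free. For Gaussian noise of level $\sigma$ and a prior of coherence $\mu$, it tends to $\varepsilon_*=\sigma\sqrt{2\log(\mu/(\mu-1))}$. At Wasserstein-$\infty$ distance $\varepsilon<\varepsilon_*$, the worst-case probability of an arbitrarily large error tends to $1-\exp(-\varepsilon^2/\varepsilon_*^2)$. Above $\varepsilon_*$ it tends to one. We compute this limit for general noise and every Wasserstein metric. Gaussian noise is the critical case: heavier tails give a zero–one law, and lighter tails tolerate no fixed error. We also show that, with the correct prior, the worst-case sample complexity is asymptotic to $\frac{\mu}{2}\log_2N$, where $N$ is the approximate covering number.

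## 1 Introduction

Many inverse problems ask for a vector $x^*\in\mathbb R^n$ given data
$$y=Ax^*+e. \tag{1.1}$$
In the Bayesian approach, $x^*$ has an unknown distribution $\mathcal R$. One learns a prior $\mathcal P$ and returns a posterior sample $\hat x\sim\mathcal P(\cdot\,|\,y,A)$.

Adcock and Huang [1] analyzed this procedure for general $A$ and $e$. Their main application is to subsampled orthogonal transforms, a standard model for MRI. At noise level $\sigma$ and failure probability $O(\delta)$, their guarantee [1, §3.2] requires
$$W_p(\mathcal R,\mathcal P)\le\frac{\sigma\,\delta^{1/p}}{2\sqrt{mn}}, \tag{1.2}$$
where $m$ is the expected number of measurements. Thus the prior must improve whenever the image or the data set grows. Their guarantee for subgaussian matrices has no such factor. This leads to the following question: *How far can $\mathcal P$ be from $\mathcal R$ before posterior sampling breaks down, and which features of the measurements and the noise decide this?*

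### 1.1 Overview

Our setting has four ingredients.

**(i) Measurements.** Let $U\in\mathbb R^{n\times n}$ be orthogonal and $m<n$. A random set $\Omega\subseteq\{1,\dots,n\}$ contains each index independently with probability $m/n$. The matrix $A$ consists of the rows of $\sqrt{n/m}\,U$ indexed by $\Omega$.

**(ii) Noise.** We take $e=(\sigma g_i/\sqrt m)_{i\in\Omega}$, where $\sigma>0$ and $g_1,\dots,g_n$ are i.i.d. with a positive density $\varphi$ and $\mathbb Eg_i^2=1$. The variables $x^*$, $\Omega$ and $g$ are independent.

**(iii) Coherence.** Let $\mu\ge2$ and $D=\operatorname{supp}(\mathcal P)-\operatorname{supp}(\mathcal P)$. We assume that $n\|Ux\|_\infty^2\le\mu\|x\|^2$ for all $x\in D$, where $\|\cdot\|$ is the Euclidean norm.

**(iv) Complexity.** We assume that $\mathrm{Cov}_{\eta,\delta}(\mathcal P)\le N$. That is, $N$ closed balls of radius $\eta$, centred in $\operatorname{supp}(\mathcal P)$, cover $\mathcal P$-mass at least $1-\delta$.

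We call $\mathcal P$ *admissible* if (iii) and (iv) hold. The two critical quantities are
$$m_*=\frac\mu2\log_2N,\qquad \varepsilon_*=\sigma\sqrt{2\log\frac{\mu}{\mu-1}}.$$

**Theorem 1.1 (Simplified main result).** *For each $0<\gamma<1$ there is a constant $C$, depending on $\gamma$ only, with the following property. Let the noise be Gaussian, $\mathcal P$ be admissible, $1\le p\le2$ and $\alpha:=1-\gamma-m_*/m>0$. Then*
$$\mathbb P\big[\|x^*-\hat x\|\ge C(\eta+\sigma)\big]\le\delta+\left(\frac{W_p(\mathcal R,\mathcal P)}{\sqrt\alpha\,\varepsilon_*}\right)^p+Ce^{-m/(C\mu)}.$$

Take $\gamma=1/4$ and $m\ge\mu\max\{\log_2N,\,C\log(C/\delta)\}$, which is the order of measurements used in [1]. The failure probability is then at most $3\delta$ whenever
$$W_p(\mathcal R,\mathcal P)\le\frac{\sigma\,\delta^{1/p}}{\sqrt{2\mu}}. \tag{1.3}$$
For $p>2$ one can use $W_2\le W_p$.

### 1.2 Examples

To discuss sharpness, we consider sequences of problems, with arbitrary orthogonal matrices $U$, in which
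$$m/\mu\to\infty,\quad n/m\to\infty,\quad\delta\to0,\quad\log(1/\delta)=o(m/\mu),\quad\inf\mu>2. \tag{1.4}$$
For the next two theorems, fix $\mu,\sigma,\eta$ and $\varepsilon>0$, and let $H\to\infty$ at any rate. Define the *worst-case hallucination probability*
$$h_p(\varepsilon)=\sup\big\{\mathbb P[\|x^*-\hat x\|\ge H]:\ \mathcal P\text{ admissible},\ W_p(\mathcal R,\mathcal P)\le\varepsilon\big\}.$$

**Theorem 1.2 (Gaussian noise).** *Suppose that (1.4) holds, $\log N=o(m)$ and the noise is Gaussian. Then $h_p(\varepsilon)\to\min\{1,(\varepsilon/\varepsilon_*)^p\}$ for $1\le p\le2$, and*
$$h_\infty(\varepsilon)\to\begin{cases}1-\exp(-\varepsilon^2/\varepsilon_*^2),&\varepsilon<\varepsilon_*,\\ 1,&\varepsilon>\varepsilon_*.\end{cases}$$

So the mismatch term in Theorem 1.1 is asymptotically exact, including its constant. For $p=\infty$, the limit jumps from $1-1/e$ to $1$ at the threshold. This shape is special to noise with Gaussian tails.

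**Theorem 1.3 (Heavier and lighter tails).** *Suppose that (1.4) holds, $\log N=o(m)$ and $\varphi(t)\propto\exp(-c|t|^\beta)$.*

*(a) If $0<\beta<2$, there is $u_*\in(0,\infty)$ such that $h_\infty(\varepsilon)\to0$ for $\varepsilon<\sigma u_*$ and $h_\infty(\varepsilon)\to1$ for $\varepsilon>\sigma u_*$. For Laplace noise, $\sqrt2u_*+e^{-\sqrt2u_*}=1+\log\frac\mu{\mu-1}$.*

*(b) If $\beta>2$, then $h_\infty(\varepsilon)\to1$ for every $\varepsilon>0$.*

The quantity $m_*$ is also sharp. In the next result, $\mu$ may grow and the noise is any distribution allowed by (ii).

**Theorem 1.4 (Correct prior).** *Let $\mathcal R=\mathcal P$ and fix $0<\gamma<1$. If $m\ge m_*/(1-\gamma)$, then every admissible $\mathcal P$ satisfies*
$$\mathbb P[\|x^*-\hat x\|\ge C(\eta+\sigma)]\le\delta+Ce^{-m/(C\mu)},\qquad C=C(\gamma).$$
*If $m\le(1-\gamma)m_*$ and (1.4) holds, then for any prescribed sequence $H$ there are admissible priors under which every estimator has error at least $H$ with probability tending to one.*

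### 1.3 Significance

**1.** Condition (1.3) replaces the product $mn$ in (1.2) by the coherence, and no condition of better order in $\mu$ is possible. Coherence therefore controls the required accuracy of the prior as well as the number of measurements.

**2.** Above the threshold, the sampler can return an arbitrarily wrong signal even if $N=1$. The data are not at fault. In our example, the estimator that always returns $0$ has error at most $\varepsilon$ with probability at least $1-\delta$.

**3.** The shape of the noise has no effect on the worst-case sample complexity, but it decides whether the method is robust.

**4.** The product $\mu\log N$ in [1], which causes the quadratic bottleneck discussed there, cannot be improved for general priors by any estimator.

### 1.4 Related work

Jalal, Karmalkar, Dimakis and Price [10] introduced approximate covering numbers and proved Wasserstein robustness for Gaussian matrices. Jalal et al. [9] observed that robustness fails for Fourier measurements of Fourier-sparse signals. In that example the coherence is of order $n$, and the measurements usually carry no information. The closest work to ours is [1], which adapts the coherence of [2] to priors. Rowbottom, Huang, Schönlieb and Adcock [13] extend it to i.i.d. sampling in Hilbert spaces. For uniform sampling, they require $W_p\le\sigma\delta^{1/p+1/2}/m$. Ma, Wu and Liu [11] obtain a mismatch condition independent of $m$ for one-bit Gaussian measurements, using Rényi divergences. These are all sufficient conditions. We know of no earlier sharp threshold or formula for the failure probability. Hosseini and Huang [8] study a different quantity, the distance between the posteriors of two priors.

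Several of our ideas have precedents. Controlling a posterior by a test and a change of measure goes back to Schwartz [14], and shifting the noise along a Wasserstein coupling comes from [10, 1]. Our counterexample contains many bad hypotheses, some of which fit the data by chance. This is the mechanism behind the inconsistency theorem of Grünwald and Langford [6].

The factor $\frac12\log_2N$ appears in the bounds of Haussler, Kearns and Schapire [7] for noiseless binary learning. Lemma C.3 extends this idea to noisy real-valued data, using Gallager's tilting [5]. Decoding on one part of the data and confirming on the other follows the Yamamoto–Itoh scheme [16] for Burnashev's exponent [3]. Finally, we use the sharp form of Feige's inequality due to Fu et al. [4] (see also [12]), which rests on [15].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural unless a base is shown. We write $\tilde x=\sqrt n\,Ux$. Then $\frac1n\sum_i\tilde x_i^2=\|x\|^2$, and the data are the entries in $\Omega$ of the vector
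$$F=\tilde x^*+\sigma g.$$
We set
$$\Lambda=\log\frac\mu{\mu-1},\qquad\Gamma=\frac{2\log2}\mu.$$
Thus $\log N=\Gamma m_*$ and $\varepsilon_*^2=2\sigma^2\Lambda$. Since $\mu\ge2$, we have $1/\mu\le\Lambda\le\Gamma$. The symbol $o_{\mathbb P}(1)$ denotes a term that tends to zero in probability.

### 2.2 Bounds for the noise

The density shift bound of [1] is a worst-case likelihood ratio. We keep this ratio as a random variable.

**Definition 2.1 (Shift cost).** Let $\ell(a,t)=\log\big(\varphi(a)/\varphi(a+t)\big)$. The *shift cost* of $v\in\mathbb R^n$ is
$$L(v)=\sum_{i\in\Omega}\ell(g_i,\tilde v_i/\sigma).$$

This is the log-likelihood of $x^*$ minus that of $x^*-v$.

**Definition 2.2 (Regular noise).** Let $K(t)=\mathbb E\,\ell(g_1,t)$. The noise is *regular* if:

- $K$ is finite and continuous;
- $\kappa=\lim_{|t|\to\infty}K(t)/t^2$ exists in $[0,\infty]$;
- when $\kappa<\infty$, the variance of $\ell(g_1,t)$ is locally bounded and is $o(t^4)$ as $|t|\to\infty$.

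For regular noise, put
$$\bar K(a)=\sup\{\mathbb EK(Z):\ Z\text{ takes finitely many real values},\ \mathbb EZ^2\le a\}.$$
If $\kappa=\infty$, then $\bar K(a)=\infty$ for all $a>0$. If $\kappa<\infty$, then $K(t)\le\xi+C_\xi t^2$ for every $\xi>0$. Hence $\bar K$ is finite, concave and continuous, with $\bar K(0)=0$. It is unbounded, because distant translates of $\varphi$ are nearly singular, and so it is strictly increasing. Concavity and $\bar K(t^2)\ge K(t)$ also give
$$\bar K(a+a')\ge\bar K(a)+\kappa a',\qquad a,a'\ge0. \tag{2.1}$$

## 3 Main results

Our first two results show that, in the worst case, the sampler fails when the shift cost exceeds a certain budget. Neither requires regular noise.

**Theorem 3.1.** *For each $0<\gamma<1$ there is a constant $C$, depending on $\gamma$ only, with the following property. Let $\mathcal P$ be admissible, $m_*\le(1-\gamma)m$ and $b\ge\eta+\sigma$. Let $(x^*,z^*)$ be any coupling of $\mathcal R$ and $\mathcal P$, independent of $(\Omega,g)$, and put $v=x^*-z^*$. Then*
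$$\mathbb P[\|x^*-\hat x\|\ge Cb]\le\delta+\mathbb P\Big[\|v\|>b\ \text{ or }\ L(v)>\Lambda\big((1-\gamma)m-m_*\big)\Big]+Ce^{-m/(C\mu)}.$$

**Theorem 3.2.** *Assume (1.4) and $m_*=O(m)$, and fix $0<\gamma<1$. For each problem in the sequence, let $H>0$ and let $v$ be a random vector independent of $(\Omega,g)$. Suppose that the number of values of $v$ is bounded along the sequence. Then there are finitely supported $\mathcal R,\mathcal P$ such that $\mathcal P$ is admissible, $W_p(\mathcal R,\mathcal P)\le\big\|\|v\|\big\|_{L^p}$ for all $1\le p\le\infty$, and*
$$\mathbb P[\|x^*-\hat x\|\ge H]\ge\mathbb P\Big[L(v)>\min\{\Lambda m,\ \Gamma(m-m_*)\}+\gamma m/\mu\Big]-o(1).$$

**Remark 3.3 (Meaning of the constants).** Two points of $\operatorname{supp}(\mathcal P)$ can be far apart while their transforms agree on a fraction $1-1/\mu$ of the coordinates. A measurement may therefore reduce the mass of distant candidates only by the factor $e^{-\Lambda}$. Meanwhile, the nearby candidate is penalized at each measurement for being slightly wrong. For Gaussian noise, this penalty averages $\varepsilon^2/(2\sigma^2)$. The two rates agree at $\varepsilon=\varepsilon_*$. The constant $\Gamma$ is the capacity of a binary erasure channel that delivers a fraction $2/\mu$ of its inputs.

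It remains to optimize over $v$. Let $\lambda>0$ and $\kappa<\infty$. For $u\geq0$, define
$$\Psi_\infty(u;\lambda)=\begin{cases}1-\exp\Big(-\kappa\max\limits_{0\le a\le u^2}\dfrac{u^2-a}{\lambda-\bar K(a)}\Big),&\bar K(u^2)<\lambda,\\[2mm] 1,&\bar K(u^2)\ge\lambda,\end{cases}$$
and
$$\Psi_p(u;\lambda)=\sup\{\mathbb E\,\Psi_\infty(Z;\lambda):\ Z\ge0,\ \|Z\|_{L^p}\le u\}.$$
These definitions agree at $p=\infty$, since $\Psi_\infty$ is nondecreasing in $u$. If $\kappa=\infty$, we set $\Psi_p\equiv1$.

**Theorem 3.4.** *Fix $\mu>2$, $\sigma$, $\eta$, $u>0$, $1\le p\le\infty$ and a regular noise distribution. Assume (1.4) and $m_*/m\to\rho\in[0,1)$. Put*
$$\lambda_-=(1-\rho)\Lambda,\qquad\lambda_+=\min\{\Lambda,(1-\rho)\Gamma\}.$$
*If $p=\infty$, assume also that $\bar K(u^2)\ne\lambda_+$. Then*
$$\Psi_p(u;\lambda_+)\le\liminf h_p(u\sigma)\le\limsup h_p(u\sigma)\le\Psi_p(u;\lambda_-).$$
*In particular, $h_p(u\sigma)\to\Psi_p(u;\Lambda)$ when $\rho=0$.*

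### 3.1 Example: Gaussian noise

Here $\ell(a,t)=at+t^2/2$. The noise is regular, with $\bar K(a)=a/2$ and $\kappa=1/2$. For $u^2<2\Lambda$, the maximum defining $\Psi_\infty(u;\Lambda)$ is attained at $a=0$, which gives $1-e^{-u^2/(2\Lambda)}$. For $p\le2$, it follows that
$$\Psi_\infty(u;\Lambda)\le\min\{1,(u/\sqrt{2\Lambda})^p\},$$
with equality at $u=0$ and $u=\sqrt{2\Lambda}$. So $\Psi_p(u;\Lambda)$ equals the right-hand side. This proves Theorem 1.2.

### 3.2 Example: Non-Gaussian noise

If $\kappa=0$, then $\Psi_\infty(\cdot\,;\Lambda)$ is a step function. Its jump is at the solution $u_*$ of $\bar K(u_*^2)=\Lambda$. This covers every density in (ii) with Lipschitz logarithm, such as logistic and Student densities.

Now let $\varphi(t)\propto\exp(-c|t|^\beta)$. For $\beta<2$, we have $|\ell(a,t)|\le c'(|t|^\beta+|t|(1+|a|))$, so the noise is regular with $\kappa=0$. For $\beta=1$, the function $K(t)=\sqrt2|t|+e^{-\sqrt2|t|}-1$ is increasing and concave in $t^2$, so $\bar K(u^2)=K(u)$. For $\beta>2$, the function $K$ is continuous and $K(t)\sim c|t|^\beta$, so $\kappa=\infty$. This proves Theorem 1.3.

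### 3.3 Example: The correct prior

The first part of Theorem 1.4 is Theorem 3.1 with $v=0$. For the second, decrease $N$ so that $m_*/m\to1/(1-\gamma)$. Apply Theorem 3.2 with $v=0$ and radius $2H$. Then $\mathcal R=\mathcal P$ and $L(v)=0$. The budget is eventually negative, since $2\gamma\log2/(1-\gamma)>\gamma$. Hence $\mathbb P[\|x^*-\hat x\|<2H]\to0$.

Suppose that some estimator has error less than $H$ with probability $q$. Given the data, $x^*$ and $\hat x$ are i.i.d., so Jensen's inequality gives $\mathbb P[\|x^*-\hat x\|<2H]\ge q^2$. Therefore $q\to0$, which proves Theorem 1.4.

## 4 Limitations and future work

First, we determine the threshold exactly at both ends of the trade-off: when $m\gg m_*$ and when $\mathcal R=\mathcal P$. For $0<\rho<1$ a gap remains. Since $\lambda_+/\lambda_-\le2\log2$, Theorem 3.4 locates the Gaussian threshold within a factor $\sqrt{2\log2}<1.18$. We do not know its exact value in this range.

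Second, the constant $C(\gamma)$ from our proof is much larger than the constant $34$ in [1]. We have optimized the thresholds at the expense of the error radius.

Third, the lower bounds use specially constructed priors and require $n/m\to\infty$. They identify the best guarantee that coherence and covering numbers can give. A particular generative model may do better. As in [1], we do not address the cost of sampling from the posterior.

## A Shift cost estimates and the proof of Theorem 3.4

We use the following case of [4, Thm. 1.1]. If $X_1,\dots,X_k$ are independent and nonnegative with mean one, and $\Delta\ge1$, then
$$\mathbb P[X_1+\dots+X_k<k+\Delta]\ge\Big(1-\frac1{k+\Delta}\Big)^k. \tag{A.1}$$

**Lemma A.1 (Tail of a subsampled sum).** *Let $a_1,\dots,a_n\ge0$ and $t>\theta:=-\log(1-m/n)\sum_ia_i$. Then $\mathbb P[\sum_{i\in\Omega}a_i\ge t]\le1-e^{-\theta/t}$.*

*Proof.* Assume that $\theta>0$. Write $\Omega=\{i:P_i\ge1\}$, where the $P_i$ are independent Poisson variables of mean $-\log(1-m/n)$. The sum is at most $Y=\sum_ia_iP_i$, which has mean $\theta$. For every $k$, the variable $kY/\theta$ is distributed as a sum of $k$ i.i.d. nonnegative variables of mean one. For large $k$, apply (A.1) with $k+\Delta=kt/\theta$ to get $\mathbb P[Y<t]\ge(1-\theta/(kt))^k$. Now let $k\to\infty$. ∎

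**Lemma A.2 (Worst-case shift cost).** *Let the noise be regular, $m\to\infty$, $n/m\to\infty$ and $\lambda>0$.*

*(a) Suppose that $\kappa<\infty$, $T/m\to\lambda$ and the deterministic vectors $v$ satisfy $\limsup\|v\|\le w\sigma$. Then $\limsup\mathbb P[L(v)>T]\le\Psi_\infty(w;\lambda)$.*

*(b) Suppose that $w,\xi>0$ and $\bar K(w^2)\ne\lambda$. Then there are $\gamma>0$ and deterministic vectors $v$ with $\|v\|\le w\sigma$ such that $\liminf\mathbb P[L(v)>(\lambda+\gamma)m]\ge\Psi_\infty(w;\lambda)-\xi$.*

*Proof.* Write $t_i=\tilde v_i/\sigma$.

(a) We may assume that $\bar K(w^2)<\lambda$. The variable $Q=\frac1m\sum_{i\in\Omega}t_i^2$ has bounded mean. By regularity,
$$\operatorname{Var}(L(v)\,|\,\Omega)\le C_\xi|\Omega|+\xi m^2Q^2$$
for every $\xi>0$. Hence $L(v)/m=\frac1m\sum_{i\in\Omega}K(t_i)+o_{\mathbb P}(1)$.

Call $i$ *small* if $|t_i|\le m^{1/8}$, and *large* otherwise. Pass to a subsequence that realizes the limit superior and along which $\frac1n\sum_{i\text{ small}}t_i^2\to a\in[0,w^2]$. The contribution of the small indices to $\frac1m\sum_{i\in\Omega}K(t_i)$ has mean at most $\bar K(a)+o(1)$ and variance $O(m^{-1/2})$. For large indices, $K(t_i)=(\kappa+o(1))t_i^2$ uniformly. Therefore
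$$\frac{L(v)}m\le\bar K(a)+\frac\kappa m\sum_{i\in\Omega,\ i\text{ large}}t_i^2+o_{\mathbb P}(1).$$

Apply Lemma A.1 to the middle term. Since $m/n\to0$, we have $\limsup\theta\le\kappa(w^2-a)$, and this is less than $\lambda-\bar K(a)$ by (2.1). So for all small $\xi>0$,
$$\limsup\mathbb P[L(v)>T]\le1-\exp\Big(-\frac{\kappa(w^2-a)}{\lambda-\bar K(a)-\xi}\Big).$$
Let $\xi\to0$.

(b) Let $Z$ take finitely many values. To *spread $Z$* over $n'$ coordinates, set $t_i=z$ on $\lfloor n'\mathbb P[Z=z]\rfloor$ of them for each value $z$, and $t_i=0$ on the others. These coordinates add at most $\mathbb EZ^2$ to $\|v\|^2/\sigma^2$. If $n'/n\to1$, they add $(\mathbb EK(Z)+o_{\mathbb P}(1))m$ to $L(v)$, by the law of large numbers.

If $\bar K(w^2)>\lambda$, choose $Z$ with $\mathbb EZ^2\le w^2$ and $\mathbb EK(Z)>\lambda$, and spread it over all coordinates. This gives the claim.

Suppose that $\bar K(w^2)<\lambda$. There is nothing to prove if $\kappa=0$. Otherwise, let $a<w^2$ attain the maximum in $\Psi_\infty(w;\lambda)$. Given $\gamma>0$, choose $Z$ with $\mathbb EZ^2\le a$ and $\mathbb EK(Z)\ge\bar K(a)-\gamma$. Define $t>0$ by
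$$\kappa t^2=(\lambda-\bar K(a)+3\gamma)m.$$
Put spikes $t_i=t$ on $\lfloor(w^2-a)n/t^2\rfloor=o(n)$ coordinates and spread $Z$ over the rest. Then $\|v\|\le w\sigma$.

Since $n/m\to\infty$, the number of spikes in $\Omega$ converges in law to a Poisson variable of mean $\kappa(w^2-a)/(\lambda-\bar K(a)+3\gamma)$. By regularity, each sampled spike adds $\kappa t^2+o_{\mathbb P}(1)m$ to $L(v)$. If there is at least one, then $L(v)/m\ge\lambda+2\gamma-o_{\mathbb P}(1)$. Take $\gamma$ small. ∎

*Proof of Theorem 3.4.* We start with the upper bound, which is trivial if $\kappa=\infty$. Choose pairs $(\mathcal R,\mathcal P)$ that attain $h_p(u\sigma)$ up to $o(1)$, and use optimal couplings. Apply Theorem 3.1 with $\gamma\to0$ and $b\to\infty$ so slowly that $C(\gamma)b\le H$ and the last term tends to zero. Since $\mathbb P[\|v\|>b]\to0$, we obtain
$$h_p(u\sigma)\le\mathbb P[L(v)>T]+o(1),\qquad T/m\to\lambda_-.$$

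The function $G_m(w)=\sup_{\|x\|\le w\sigma}\mathbb P[L(x)>T]$ is nondecreasing, and the last probability is at most $\mathbb EG_m(Z_m)$, where $Z_m=\|v\|/\sigma$. The $Z_m$ are tight. Pass to a subsequence realizing $\limsup h_p(u\sigma)$ along which they converge in law. By Skorokhod's theorem, we may assume that $Z_m\to Z$ almost surely, and then $\|Z\|_{L^p}\le u$. Lemma A.2(a) gives $\limsup G_m(Z_m)\le\Psi_\infty(Z;\lambda_-)$. Fatou's lemma yields the upper bound.

If $p=\infty$ or $\kappa=\infty$, the lower bound follows directly from Lemma A.2(b) and Theorem 3.2.

Otherwise, define $u_+$ by $\bar K(u_+^2)=\lambda_+$. The supremum defining $\Psi_p(u;\lambda_+)$ can be restricted to variables $Z$ with finitely many values, none equal to $u_+$. Indeed, $\Psi_\infty(\cdot\,;\lambda_+)$ is continuous on $[0,u_+)$, so values there can be rounded down to a fine grid. Values in $[u_+,\infty)$ can be replaced by $(1+\xi)u_+$ with probability $(1+\xi)^{-p}$, and by $0$ otherwise. Neither step increases the $L^p$ norm, and the loss is arbitrarily small.

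For each nonzero value of such a $Z$, take the vector given by Lemma A.2(b). For the value $0$, take the zero vector. Apply Theorem 3.2 to the resulting random vector $v$, with $\gamma$ sufficiently small. ∎

## B Random priors and the proof of Theorem 3.2

Fix a small $\xi>0$, depending on $\gamma$ and $\inf\mu$, such that $d=(1+2\xi)/\mu\le1/2$. Let $v_1,\dots,v_k$ be the values of $v$.

*1. Construction.* We use one of two models for a random word in $\{0,1\}^n$, according to which term attains the minimum in the theorem.

(a) For the term $\Lambda m$, a random word has i.i.d. Bernoulli$(d)$ entries. The *code* consists of the zero word alone, and we put $N'=1$.

(b) For the term $\Gamma(m-m_*)$, fix a set $S$ of $\lceil2dn\rceil$ coordinates. A random word has i.i.d. Bernoulli$(1/2)$ entries on $S$ and vanishes elsewhere. The *code* consists of $N'=N$ independent random words.

In both cases, draw further independent random words $\zeta_{j,l}$ for $j\le k$ and $l\le M:=\lceil e^{3m/\mu}\rceil$. Let $B>0$. The *code points* are the vectors $x$ with $\tilde x=B\zeta$, for $\zeta$ in the code. The *decoys* are the vectors $x$ with $\tilde x=\tilde v_j+B\zeta_{j,l}$.

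Let $\mathcal P$ put mass $1-\delta$ uniformly on the code points and mass $\delta$ uniformly on the decoys. To sample from $\mathcal R$, draw from $\mathcal P$ and, if the result is a code point, add an independent copy of $v$. The Wasserstein bound and condition (iv) are immediate.

*2. Coherence.* The Hamming distance between any two of the words is binomial with mean at least $dn$. By Chernoff's inequality, it is below $(1+\xi)n/\mu$ with probability at most $e^{-c(\xi)n/\mu}$. There are $e^{O(m/\mu)}$ pairs, and $n/m\to\infty$. So the event $E$ that all distances are at least $(1+\xi)n/\mu$ has probability $1-o(1)$.

On $E$, let $x$ be the difference of two support points with words $\zeta\ne\zeta'$. As $B\to\infty$, we have $\|x\|\to\infty$ and
$$\frac{n\|Ux\|_\infty^2}{\|x\|^2}\to\frac n{\|\zeta-\zeta'\|^2}\le\frac\mu{1+\xi}.$$
There are only finitely many possible words. Hence we can fix $B$ such that, on $E$, condition (iii) holds and distinct support points are at least $H+\max_j\|v_j\|$ apart.

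*3. Matching decoys.* Suppose that $x^*=z+v_j$, where $z$ is the code point with word $\zeta$. Say that the decoy $(j,l)$ *matches* if $\zeta_{j,l}=\zeta$ on $\Omega$. A matching decoy has the same image under $A$ as $x^*$.

Given $\Omega$, $\zeta$ and $j$, the number of matches is binomial with parameters $M$ and $\pi$. Here $\pi=(1-d)^{|\Omega|}$ in case (a) and $\pi=2^{-|\Omega\cap S|}$ in case (b). With probability $1-o(1)$, we have $|\Omega|\le(1+\xi)m$ and, in case (b), $|\Omega\cap S|\le2(1+\xi)dm$. For small enough $\xi$, this gives
$$\log(1/\pi)\le\frac{\gamma m}{2\mu}+\begin{cases}\Lambda m&\text{in case (a)},\\ \Gamma m&\text{in case (b)}.\end{cases}$$
In particular, $M\pi\ge e^{m/\mu}$. By Chebyshev's inequality, there are at least $M\pi/2$ matches with probability $1-o(1)$.

*4. The posterior.* On these events, the posterior odds of the matching decoys against $z$ are at least
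$$\frac{\delta\pi N'}{2k}\,e^{L(v)}.$$
Recall that $\log N=\Gamma m_*$. If $L(v)$ exceeds the budget in the theorem, the odds are at least $\frac{\delta}{2k}e^{\gamma m/(2\mu)}$, which tends to infinity by (1.4). So the posterior probability of $z$ is $o(1)$. On $E$, every other support point is at distance at least $H$ from $x^*$.

Thus, averaged over the words, the event $E\cap\{\|x^*-\hat x\|\ge H\}$ has at least the claimed probability. Some realization of the words in $E$ does at least as well. ∎

## C Proofs of Theorems 1.1 and 3.1

We compare the sampler with an auxiliary decoder, which may depend on $\mathcal R$ and $\mathcal P$ and may abstain by returning $\perp$. There are three steps.

(i) A change of measure shows that the sampler follows any decoder that is very rarely wrong on $\operatorname{supp}(\mathcal P)$.

(ii) Slightly more than $m_*$ measurements produce a short list containing a good candidate.

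(iii) The other measurements check the candidates. Each reduces the probability of a wrong answer by nearly the factor $e^{-\Lambda}$.

### C.1 Technical lemmas

**Lemma C.1 (The sampler follows a reliable decoder).** *Let $\omega$ be a random element that determines $\Omega$ and is independent of $(x^*,z^*,g)$. Let $c(y,\omega)\in\mathbb R^n\cup\{\perp\}$ be measurable. Suppose that, for all $z\in\operatorname{supp}(\mathcal P)$,*
$$\mathbb P\big[c(Az+e,\omega)\ne\perp,\ \|c(Az+e,\omega)-z\|\ge r\big]\le\beta.$$
*Then, for $c=c(Ax^*+e,\omega)$ and every $T\in\mathbb R$,*
$$\mathbb P[c\ne\perp,\ \|\hat x-c\|\ge r,\ L(v)\le T]\le e^T\beta.$$

*Proof.* Let $f(y,\omega)$ be the mass that $\mathcal P(\cdot\,|\,y,A)$ gives to $\{z:\|z-c(y,\omega)\|\ge r\}$, with $f=0$ when the decoder abstains. Condition on $(x^*,z^*,\omega)$. On the set of $y$ where $L(v)\le T$, the density of $Ax^*+e$ is at most $e^T$ times that of $y'=Az^*+e$. So the probability in question is at most $e^T\mathbb Ef(y',\omega)$.

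The conditional law of $z^*$ given $(y',\omega)$ is $\mathcal P(\cdot\,|\,y',A)$. Hence $\mathbb Ef(y',\omega)$ is the probability that $c(y',\omega)$ is a vector at distance at least $r$ from $z^*$. This is at most $\beta$. ∎

For $r>0$ and $f\in\mathbb R^n$, define
$$|f|_r^2=\frac1n\sum_{i=1}^n\min\{f_i^2/r^2,\ \mu\}.$$
The function $|\cdot|_r$ satisfies the triangle inequality, is nonincreasing in $r$ and obeys $|\tilde x|_r\le\|x\|/r$. If $I$ and $V$ are independent and uniform on $\{1,\dots,n\}$ and $[0,1]$, then
$$\mathbb P\big[|f_I|>r\sqrt{\mu V}\big]=|f|_r^2/\mu. \tag{C.1}$$

**Lemma C.2 (Separation and noise).** *(a) If $x\in D$ and $\|x\|\ge r$, then $|\tilde x|_r\ge1$.*

*(b) If $\xi>0$ and $r\ge\sigma e^{2/\xi^2}$, then $\mathbb P[|\sigma g|_r>\xi]\le e^{-3m/\mu}$.*

*Proof.* (a) By the coherence condition, no term of $|\tilde x|_{\|x\|}^2$ is truncated. So $|\tilde x|_r\ge|\tilde x|_{\|x\|}=1$.

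(b) Let $a=4/\xi^2$ and $Y_i=\min\{\sigma^2g_i^2/(\mu r^2),1\}$. Then $\mathbb EY_i\le e^{-a}/\mu$, so $\mathbb Ee^{aY_i}\le1+e^a\mathbb EY_i\le e^{1/\mu}$. Markov's inequality gives $\mathbb P[\sum_iY_i>\xi^2n/\mu]\le e^{-3n/\mu}$. ∎

The next lemma is the source of the constant in $m_*$.

**Lemma C.3 (List decoding).** *Let $0<s\le1/5$, $r>0$ and $c_1,\dots,c_N\in\operatorname{supp}(\mathcal P)$. Let $\nu$ be a measure of mass at most one on a countable set of pairs $(j,f)$ with $|f-\tilde c_j|_r\le s$. Let $t,k\ge0$ be integers and $I_1,\dots,I_t$ be i.i.d. uniform indices.*

*Then there is a rule mapping $(I_a,f_{I_a})_{a\le t}$ to a list of at most $k$ centres with the following property. The expected $\nu$-mass of the pairs $(j,f)$ whose list has no member at distance less than $4r$ from $c_j$ is at most*
$$N^s\max\{\chi^t,e^{-sk}\},\qquad\chi=e^{-s(1-5s)\Gamma}.$$

*Proof.* Let $\pi_j$ be the mass of the pairs with first entry $j$, and put
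$$\Phi(\nu)=\Big(\sum_j\pi_j^{1/(1+s)}\Big)^{1+s}.$$
Then $\sum_j\pi_j\le\Phi(\nu)\le N^s$. We prove the bound with $\Phi(\nu)$ in place of $N^s$, by induction on $t+k$. If $t=0$, $k=0$ or $\nu=0$, the empty list suffices. Otherwise, let $w$ be the probability vector with $w_j\propto\pi_j^{1/(1+s)}$.

*Case 1: some open ball of radius $4r$ around a centre has $w$-mass at least $s$.* Add this centre to the list, and remove from $\nu$ all pairs whose centres lie in the ball. This multiplies $\Phi$ by at most $(1-s)^{1+s}\le e^{-s}$. Apply the induction hypothesis with $(t,k-1)$.

*Case 2: there is no such ball.* Read the first sample $(I_1,f_{I_1})=(i,a)$. Apply the induction hypothesis with $(t-1,k)$ to the restriction $\nu^{i,a}$ of $\nu$ to $\{f_i=a\}$. It suffices to prove that $\mathbb ES_I\le\chi$, where
$$S_i=\sum_a\frac{\Phi(\nu^{i,a})}{\Phi(\nu)}=\sum_a\Big(\sum_jw_j\,p_j(a)^{1/(1+s)}\Big)^{1+s},\qquad p_j(a)=\nu(f_i=a\,|\,j).$$
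Indices with $\pi_j=0$ are omitted.

Fix $i$ and $\tau>0$. Let $\theta_j(a)=1$ if $|a-\tilde c_{j,i}|\le\tau$, and $\theta_j(a)=s$ otherwise. Write
$$p_j^{1/(1+s)}=(p_j\theta_j^{-s})^{1/(1+s)}\,\theta_j^{s/(1+s)}.$$
Hölder's inequality then gives
$$S_i\le\sum_jw_j\sum_ap_j(a)\Big(\frac{\sum_lw_l\theta_l(a)}{\theta_j(a)}\Big)^s.$$

Let $u_j$ be the $w$-mass of $\{l:|\tilde c_{l,i}-\tilde c_{j,i}|>2\tau\}$. If $\theta_j(a)=1$, then $\theta_l(a)=s$ on this set, so the fraction is at most $1-(1-s)u_j$. Otherwise, its $s$th power is at most $s^{-s}<2$. Define $\psi$ by $u\psi(u)=1-(1-(1-s)u)^s$. We obtain
$$S_i\le1-\sum_jw_ju_j\psi(u_j)+2\sum_jw_j\,\nu\big(|f_i-\tilde c_{j,i}|>\tau\,\big|\,j\big). \tag{C.2}$$

The power series of $\psi$ has nonnegative coefficients, so $\psi$ is nonnegative, increasing and convex on $[0,1]$. Call $(j,l)$ *split* if $|\tilde c_{j,i}-\tilde c_{l,i}|>4\tau$. For a split pair, every index is counted in $u_j$ or in $u_l$. So $u_j+u_l\ge1$, and hence $\psi(u_j)+\psi(u_l)\ge2\psi(1/2)$. By symmetry,
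$$\sum_jw_ju_j\psi(u_j)\ge\sum_{(j,l)\text{ split}}w_jw_l\,\psi(u_j)\ge\psi(1/2)\sum_{(j,l)\text{ split}}w_jw_l. \tag{C.3}$$

Now average over $i=I$ and $\tau=r\sqrt{\mu V}$. In Case 2, the pairs with $\|c_j-c_l\|\ge4r$ have $w\otimes w$-mass at least $1-s$. By (C.1) and Lemma C.2(a), each is split with probability at least $1/\mu$. Also by (C.1), the last term of (C.2) has mean at most $2s^2/\mu$. Therefore
$$\mathbb ES_I\le1-\frac{(1-s)\psi(1/2)-2s^2}\mu.$$

Finally, $\psi(1/2)=2(1-e^{-x})$, where $x=s\log\frac2{1+s}$ lies in $[s\log2-s^2,\ s\log2]$. So $\psi(1/2)\ge2x-x^2\ge2s\log2-\frac52s^2$. The numerator above is then at least $2s\log2-6s^2\ge2s(1-5s)\log2$. Hence $\mathbb ES_I\le\chi$. ∎

### C.2 Proof of Theorem 3.1

Choose $0<s\le\gamma/40$, depending on $\gamma$ only, with $s\log(1/s)+6s\le\gamma/8$. We may assume that $m/\mu$ exceeds a constant depending on $\gamma$, since otherwise the claim is trivial for large $C$. Put
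$$r=be^{8/s^2},\qquad r'=4r/s,\qquad k=\lceil2\Gamma m\rceil,\qquad T=\Lambda\big((1-\gamma)m-m_*\big),$$
$$m_1=\lceil m_*+\gamma m/4\rceil,\qquad m_2=\lfloor(1-\gamma/4)m\rfloor-m_1.$$
Then $m_2>0$, and
$$0\le T\le2m/\mu,\qquad\Lambda m_2\ge T+\frac{\gamma m}{2\mu}-2. \tag{C.4}$$
We call a quantity *negligible* if it is at most $Ce^{-m/(C\mu)}$ for some $C=C(\gamma)$.

*1. Independent samples.* Draw $q\sim\mathrm{Bin}(n,m/n)$, uniform indices $I_1,I_2,\dots$ and uniform variables $V_1,V_2,\dots$ in $[0,1]$, all independently. Let $\omega$ be this collection, and let $\Omega$ consist of the first $q$ distinct indices. Then $\Omega$ has the required law. If $q\ge m_1+m_2$, it contains $I_1,\dots,I_{m_1+m_2}$. By Chernoff's inequality, $\mathbb P[q<m_1+m_2]$ is negligible.

*2. The decoder.* Let $c_1,\dots,c_N$ be the centres in condition (iv). Let $G$ be the event that $z^*$ lies in one of the balls, $\|v\|\le b$ and $|\sigma g|_r\le s/2$. By Lemma C.2(b), the last requirement fails with probability at most $e^{-3m/\mu}$.

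On $G$, let $J$ be the first index with $\|z^*-c_J\|\le\eta$. Let $f$ be $F$ rounded entrywise to $b\mathbb Z$. Since $3b/r\le s/2$, on $G$ we have
$$|f-\tilde c_J|_r\le s,\qquad|F-\tilde c_J|_r\le s,\qquad|F-\tilde z^*|_r\le s. \tag{C.5}$$
Let $\nu$ be the law of $(J,f)$ restricted to $G$. Fix the rule of Lemma C.3 for $\nu$, with $t=m_1$ and list size $k$.

The decoder applies this rule to the first $m_1$ rounded samples. For each centre $c'$ on the list, it computes
$$X(c')=\#\big\{m_1<t\le m_1+m_2:\ |F_{I_t}-\tilde c'_{I_t}|>r'\sqrt{\mu V_t}\big\}.$$
Its output $c$ is the first listed centre with $X(c')\le sm/\mu$. It abstains if there is none, or if $q<m_1+m_2$. Thus $c$ is a function of $(y,\omega)$.

The list and the counts are defined from $F$ whatever the value of $q$. By (C.1), given $F$ and $I_1,\dots,I_{m_1}$, the count $X(c')$ is binomial with parameters $m_2$ and $|F-\tilde c'|_{r'}^2/\mu$.

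*3. The decoder rarely abstains.* We have $\log N=\Gamma m_*$, $(1-5s)m_1\ge m_*+\gamma m/8$ and $k\ge\log N+\Gamma m$. So the bound of Lemma C.3 is negligible. Hence, on $G$ and outside a negligible event, the list contains some $c'$ with $\|c'-c_J\|<4r$.

For this centre, (C.5) gives $|F-\tilde c'|_{r'}\le2s$. The conditional mean of $X(c')$ is then at most $4s^2m/\mu$. Consequently, the conditional probability that $X(c')>sm/\mu$ is at most
$$\exp\big(-sm/\mu+4(e-1)s^2m/\mu\big)\le e^{-sm/(2\mu)}.$$
Therefore $\mathbb P[G,\ c=\perp]$ is negligible.

*4. The decoder is very rarely wrong.* Fix any $F\in\mathbb R^n$ and $z\in\operatorname{supp}(\mathcal P)$ with $|F-\tilde z|_{r'}\le s$. If a centre satisfies $\|c'-z\|\ge r'$, then Lemma C.2(a) gives $|F-\tilde c'|_{r'}\ge1-s$. Markov's inequality applied to $s^{X(c')}$ gives
$$\mathbb P[X(c')\le sm/\mu]\le s^{-sm/\mu}\Big(1-\frac{(1-s)^3}\mu\Big)^{m_2}\le\exp\Big(\frac{\gamma m}{8\mu}-\Lambda m_2\Big).$$
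Here we used $1-(1-3s)/\mu\le e^{-\Lambda+6s/\mu}$ and the choice of $s$.

For fixed $F$, the list is independent of the counts. Take a union bound over its at most $k\le3m/\mu+1$ members and use (C.4). The probability that the decoder returns a centre at distance at least $r'$ from $z$ is then at most
$$\beta_0=\exp\Big(-T-\frac{\gamma m}{4\mu}\Big). \tag{C.6}$$

*5. Conclusion.* We use (C.6) twice. First, by (C.5) and $T\ge0$, the event $G\cap\{c\ne\perp,\ \|c-z^*\|\ge r'\}$ has negligible probability.

Second, take $F=\tilde z+\sigma g$ for any $z\in\operatorname{supp}(\mathcal P)$. By Lemma C.2(b), the hypothesis of Lemma C.1 holds with radius $r'$ and $\beta=\beta_0+e^{-3m/\mu}$. By (C.4), $e^T\beta$ is negligible.

Now discard all the negligible events, the event that $z^*$ is not covered, and the event that $\|v\|>b$ or $L(v)>T$. On what remains, $c\ne\perp$ and
$$\|x^*-\hat x\|\le\|v\|+\|z^*-c\|+\|c-\hat x\|<b+2r'.$$
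Since $r'/b$ depends on $\gamma$ only, the theorem follows. ∎

### C.3 Proof of Theorem 1.1

Use a $W_p$-optimal coupling and apply Theorem 3.1 with $\gamma/2$ in place of $\gamma$ and $b=2(\eta+\sigma)$. The budget is $T=(\alpha+\gamma/2)\Lambda m$. Put $a=\sqrt\alpha\,\varepsilon_*$, so that $a\le b$.

Given $v$ and $\Omega$, the variable $L(v)$ is normal with mean $M=m\|Av\|^2/(2\sigma^2)$ and variance $2M$. If $\|Av\|\le a$, then $M\le\alpha\Lambda m$. In that case, $L(v)>T$ has conditional probability at most $e^{-\gamma^2\Lambda m/16}$.

Finally, $\mathbb E[\|Av\|^2\,|\,v]=\|v\|^2$. Markov's inequality and $p\le2$ give
$$\mathbb P\big[\max\{\|v\|,\|Av\|\}>a\ \big|\ v\big]\le\min\{1,\|v\|^2/a^2\}\le(\|v\|/a)^p.$$
Taking expectations and using $\Lambda\ge1/\mu$ completes the proof. ∎
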